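\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hyp}[2]{\ensuremath{\mathcal{#1}#2}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{Identifiability of the Multilevel Stochastic Block Model:\\ Which Parameters, and How Many Organizations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilevel stochastic block model couples a network of individuals, with $Q_I$ latent blocks, to the network of their organizations, with $Q_O$ latent blocks. It is known to be identifiable when the blocks of each level have distinct expected degrees and at least $2Q_I$ organizations are non-empty. We relax both assumptions. For every affiliation satisfying one explicit size condition, a parameter is identifiable if and only if it has no empty or duplicated block. When both connectivity matrices have distinct rows, $Q_O$ large non-empty organizations suffice, as do $59\max(Q_I,Q_O)^2$ non-empty organizations of any sizes. The first number is exactly optimal when $Q_I=2Q_O\geq6$, and the second is optimal up to a constant factor when $Q_I=Q_O$. When $r$ blocks of organizations share a connectivity profile, the organization size needed in the worst case is exactly $2r-1$. If the distinct degree assumption is kept, the number of non-empty organizations drops from $2Q_I$ to $2\lfloor\log_2Q_I\rfloor+2$, which is within $2$ of the optimum for infinitely many $Q_I$. The results with few non-empty organizations use further organizations whose members need not be observed.
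\end{abstract}

\emph{Keywords:} Multilevel network, Latent variable model, Identifiability, Survey design

\section{Introduction}

A multilevel network records ties between individuals, ties between organizations, and the organization to which each individual belongs. \citet{CBDL} introduced a stochastic block model for such data, the MLVSBM. Each level has its own latent blocks, and the distribution of the block of an individual depends on the block of his or her organization.

Their main theoretical result, Proposition~2 of that paper, gives sufficient conditions for identifiability. Two of them are restrictive. First, the blocks of each level must have distinct expected degrees. This excludes balanced assortative communities, which appear in the simulations of the same paper. Second, individuals must be observed in at least twice as many organizations as there are blocks of individuals. This excludes studies in which the inter-organizational network is large but only a few organizations are surveyed in depth.

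\paragraph{Our contribution}
We replace the degree assumption by a necessary and sufficient condition on the parameter, valid for all affiliations that satisfy one inequality (Proposition~\ref{prop:main}). The condition allows blocks of organizations that have the same connectivity and differ only through their members. We then show that, under the degree assumption, it is enough to survey logarithmically many organizations (Proposition~\ref{prop:log}).

Four families of examples show in what sense these results are sharp (Proposition~\ref{prop:sharp}). They concern the number of individuals, the size of the organizations, and the number of non-empty organizations with and without distinct degrees.

\paragraph{Related works}
For a single stochastic block model (SBM) with $q$ blocks, \citet{AMR} prove generic identifiability, and \citet{CDP} prove identifiability from $2q$ nodes under distinct degrees. The proof of \citet{CBDL} extends the latter argument. We know of no later improvement for the MLVSBM. With one individual per organization, the MLVSBM is the two-view model of \citet{GWB}.

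For one level, distinct degrees are known to be unnecessary. \citet{LS} show that finitely many subgraph densities determine an SBM up to duplicated blocks, and \citet{GKP} show that $4q^2-q$ nodes suffice. \citet{SR} use rooted motifs to separate latent positions of equal degree. Applied to each level separately, such results do not tell how the blocks of the two levels are coupled. Proposition~\ref{prop:sharp} shows that the coupling can require $Q_IQ_O$ individuals even when both levels are known.

Several of our tools come from earlier work. Lemma~\ref{lem:frame} is a variant of Lemmas~5 and~8 of \citet{GKP}. We take from them the idea of forcing groups of nodes into distinct blocks through a uniquely colorable graph. In our variant the block of every node is forced, which is convenient here because members of one organization are dependent. Degree bounds for polynomials that separate weighted graphs or point clouds up to permutation are studied by \citet{HDPD}. Lemma~\ref{lem:iso} is an auxiliary bound of this kind. We prove it in full and claim no priority for it.

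The threshold $2r-1$ is that of binomial mixtures \citep{T} and of mixtures observed in groups \citep{VS}, and example (iii) below is their counterexample placed in our setting. Examples (ii) and (iv) use a parity twist in the spirit of \citet{CFI}. Example (i) rests on the classical fact that a cyclic group needs invariants of degree equal to its order.

\paragraph{Outline of the paper}
Section~\ref{sec:model} recalls the model and the known result. Section~\ref{sec:results} states the new results, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices and are self-contained.

\section{The multilevel stochastic block model}\label{sec:model}

\paragraph{Dataset}
There are $n_I$ individuals and $n_O$ organizations. A known affiliation $A$ assigns each individual to one organization. We number the organizations so that their sizes satisfy
\[
s_1\geq s_2\geq\dots\geq s_{n_O}\geq0 .
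\]
An organization of size $0$ is called \emph{empty}. It is still a node of the inter-organizational network. The observations are two undirected graphs without loops, $X^I$ on the individuals and $X^O$ on the organizations. We write $[n]=\{1,\dots,n\}$ and $Q=\max(Q_I,Q_O)$.

\paragraph{Model}
The parameter is $\theta=(\pi^O,\gamma,\alpha^O,\alpha^I)$. Here $\pi^O$ is a probability vector on $[Q_O]$, the columns $\gamma_1,\dots,\gamma_{Q_O}$ of $\gamma$ are probability vectors on $[Q_I]$, and $\alpha^O,\alpha^I$ are symmetric matrices of orders $Q_O,Q_I$ with entries in $[0,1]$.

The blocks $Z^O_j$ of the organizations are independent with distribution $\pi^O$. Given them, the blocks $Z^I_i$ of the individuals are independent, with distribution $\gamma_{Z^O_j}$ for the members of organization $j$. Given all the blocks, the dyads are independent Bernoulli variables with means $\alpha^O_{Z^O_jZ^O_{j'}}$ and $\alpha^I_{Z^I_iZ^I_{i'}}$.

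\paragraph{Identifiability}
We call $\theta$ \emph{identifiable} for $A$ if every parameter $\theta'$ with the same $(Q_I,Q_O)$ and the same distribution of $(X^I,X^O)$ is obtained from $\theta$ by relabeling the blocks. No assumption is made on $\theta'$. A block $l$ of organizations is \emph{empty} if $\pi^O_l=0$, and a block $k$ of individuals is empty if $(\gamma\pi^O)_k=0$.

For parameters without empty blocks, \citet{CBDL} prove identifiability under three assumptions:
\begin{enumerate}
\item[\hyp A1.] Each of the vectors $\alpha^I\gamma\pi^O$ and $\alpha^O\pi^O$ has distinct entries.
\item[\hyp A2.] $n_I\geq2Q_I$ and $n_O\geq\max(2Q_O,Q_O+Q_I-1)$.
\item[\hyp A3.] $s_{2Q_I}\geq1$.
\end{enumerate}

\section{Identifiability results}\label{sec:results}

\subsection{A necessary and sufficient condition}

Let $r\geq1$ be the largest number of identical rows of $\alpha^O$. Let $m$ be the number of organizations of size at least $2r-2$.

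\begin{proposition}\label{prop:main}
Consider the following assumptions.
\begin{enumerate}
\item[\hyp B1.] No block is empty, the rows of $\alpha^I$ are distinct, and no two blocks of organizations have both the same row of $\alpha^O$ and the same column of $\gamma$.
\item[\hyp B2.] $\displaystyle\sum_{j=rQ_O}^{m-9Q_O^2}(s_j-2r+2)\geq49\,rQ^2$.
\end{enumerate}
If \hyp B1 fails, then $\theta$ is not identifiable for any affiliation. If \hyp B1 and \hyp B2 hold, then $\theta$ is identifiable.
\end{proposition}

For $r=1$, Assumption \hyp B2 says that $49Q^2$ individuals remain after setting aside the $Q_O-1$ largest and the $9Q_O^2$ smallest organizations. The latter may be empty. In particular, \hyp B2 holds in each of these cases:
\begin{enumerate}
\item[(a)] $r=1$ and at least $59Q^2$ organizations are non-empty;
\item[(b)] $r=1$, $n_O\geq10Q_O^2$, and $Q_O$ organizations have size at least $49Q^2$;
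\item[(c)] at least $59rQ^2$ organizations have size at least $2r-1$.
\end{enumerate}

\begin{remark}
Proposition~1 of \citet{CBDL} shows that $X^I$ and $X^O$ are independent if the columns of $\gamma$ are equal. Under \hyp B1 and (a), the converse holds. Indeed, keep one member of each non-empty organization. The product of the two marginal distributions is then the MLVSBM in which every column of $\gamma$ is replaced by $\gamma\pi^O$, and Proposition~\ref{prop:main} applies.
\end{remark}

\subsection{Logarithmically many organizations under distinct degrees}

Let $h=\lfloor\log_2Q_I\rfloor$.

\begin{proposition}\label{prop:log}
The parameter $\theta$ is identifiable under the following assumptions.
\begin{enumerate}
\item[\hyp C1.] No block is empty, the entries of $\alpha^O\pi^O$ are distinct, and the rows of $\alpha^I\gamma$ are distinct.
\item[\hyp C2.] For some integer $t$,
\[
\sum_{j=2h+2}^{t}s_j\geq2Q_I-2h-1
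\qquad\text{and}\qquad
n_O\geq t+(Q_O-1)\min(t,Q_O).
\]
\end{enumerate}
\end{proposition}

In the absence of empty blocks, \hyp A1 implies \hyp C1. The first inequality of \hyp C2 asks for $2Q_I$ individuals, where each of the $2h+1$ largest organizations counts for only one. It follows from \hyp A3 with $t=2Q_I$.

At the other extreme, take $t=2h+2$. It is then enough to survey $2h+2$ organizations with $2Q_I$ members each, in a network of $(2h+2)Q_O$ organizations. For fixed $Q_O$, the total number of organizations is thus logarithmic in $Q_I$, whereas \hyp A2 and \hyp A3 make it linear.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
In each of the following cases there is a parameter that satisfies \hyp B1 and is not identifiable for any affiliation of the stated kind, however large $n_O$ is.
\begin{enumerate}
\item[(i)] $r=1$ and $n_I<\operatorname{lcm}(a,b)$, for given integers $2\leq a\leq Q_I$ and $1\leq b\leq Q_O$.
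\item[(ii)] $r=1$, $Q_I=2Q_O\geq6$, and fewer than $Q_O$ organizations are non-empty.
\item[(iii)] $r=Q_O\geq2$, $Q_I=2$, and all organizations have size at most $2r-2$.
\item[(iv)] $Q_I=2^{d+1}+2d$ and $Q_O=2d+2$ with $d\geq1$, and fewer than $2\lfloor\log_2Q_I\rfloor$ organizations are non-empty. Here the parameter also satisfies \hyp A1.
\end{enumerate}
\end{proposition}

Suppose that $Q_I=Q_O=Q\geq2$ and that each organization has one member. By (i) and (a), the least number of organizations that identifies all parameters satisfying \hyp B1 with $r=1$ lies between $Q(Q-1)$ and $59Q^2$. Hence the linear sizes of \hyp A2 cannot be kept once \hyp A1 is dropped.

By (ii), the number $Q_O$ in (b) cannot be lowered. By (iii), neither can the size $2r-1$ in (c). By (iv), the number $2h+2$ in Proposition~\ref{prop:log} cannot be lowered by more than $2$.

\section{Discussion}\label{sec:disc}

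For large enough designs, empty and duplicated blocks are the only obstacles to identifying the MLVSBM. The degree assumption affects how many organizations have to be surveyed. In the worst case this number is about $2\log_2Q_I$ with the assumption. It is $Q_O$ when the rows of the connectivity matrices are merely distinct.

Some gaps remain. The constants in \hyp B2 are not optimized, and they exceed the sizes of many real datasets. When $Q_I$ and $Q_O$ have different orders, our bounds on the number of individuals differ, being of orders $Q_IQ_O$ and $Q^2$. We do not claim that the factor $r$ in \hyp B2 is needed, or that the numbers of additional organizations in \hyp B2 and \hyp C2 are optimal. When \hyp A1 holds and all organizations have one member, the result of \citet{CBDL} needs fewer organizations than Proposition~\ref{prop:log}. Finally, we treat only undirected networks, and we give no rate of estimation.

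\appendix
\numberwithin{equation}{section}

\section{Auxiliary lemmas}

The first lemma shares organizations of unequal sizes among several tasks.

\begin{lemma}\label{lem:pack}
Let $\kappa_1\geq\dots\geq\kappa_t\geq0$ be integers. Let $\Delta_1,\Delta_2,\dots$ be at most $B$ positive integers, called demands. If $\kappa_B\geq1$ and $B-1+\sum_{i=B}^t\kappa_i\geq\sum_c\Delta_c$, then there are disjoint sets $I_c\subset[t]$ with $\sum_{i\in I_c}\kappa_i\geq\Delta_c$ for all $c$.
\end{lemma}

\begin{proof}
Put the indices $1,2,\dots$ in $I_1$ until the first demand is met, continue with $I_2$, and so on. The last index of a completed set $I_c$ is at least $c$, so its demand is exceeded by at most $\kappa_c-1$. If the indices ran out, we would have $\sum_i\kappa_i<\sum_c\Delta_c+\sum_{i<B}(\kappa_i-1)$, contrary to the assumption.
\end{proof}

The second lemma builds a set of reference nodes, called a \emph{frame}, against which the block of any other node can be read.

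Let $\alpha,\alpha'$ be real symmetric matrices of orders $q$ and $q'\leq q$, where $\alpha$ has distinct rows. Let $V=[q]\times\Z_{7q}$, and let $\ast$ be one more node. For $\beta\in\{\alpha,\alpha'\}$ and a labeling $z$ of $V\cup\{\ast\}$ by indices of $\beta$, write $\beta(z)$ for the array $(\beta_{z_uz_{u'}})$ indexed by dyads. We say that $z$ is \emph{aligned through} $\sigma$ if $\sigma$ is a bijection from $[q]$ onto the indices of $\beta$ such that
\[
\beta_{\sigma(k)\sigma(k')}=\alpha_{kk'}\quad\text{and}\quad z_{(k,t)}=\sigma(k)\qquad\text{for all }k,k',t.
\]

\begin{lemma}\label{lem:frame}
There are a multilinear polynomial $F$ in the dyads within $V$, and multilinear polynomials $L_1,\dots,L_q$ in the dyads between $\ast$ and $V$, such that for both choices of $\beta$:
\begin{enumerate}
\item $F(\beta(z))$ equals $1$ if $z$ is aligned, and $0$ otherwise;
\item $L_k(\beta(z))=\ind\{z_\ast=\sigma(k)\}$ if $z$ is aligned through $\sigma$.
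\end{enumerate}
\end{lemma}

\begin{proof}
For $k\neq k'$ choose $g=g(k,k')$ with $\alpha_{kg}\neq\alpha_{k'g}$. Write $\overline{a}\in\{0,\dots,q-1\}$ for the residue of $a$ modulo $q$. Let $F_0$ be the product of the following factors.
\begin{itemize}
\item For $k<k'$, the factor $x_{(k,0),u}-x_{(k',0),u}$, where $u=(g(k,k'),\,2q+\overline{k+k'})$.
\item For $k\neq k'$ and $t\in\Z_{7q}$, the factor $x_{(k,t),u}-x_{(k',t+1),u}$, where $u=(g(k,k'),\,t+2\,\overline{k'-k}+1)$.
\item For $k\leq k'$ and each value $y\neq\alpha_{kk'}$ that occurs in $\alpha$ or $\alpha'$, one factor $x_{(k,t),(k',t+\delta)}-y$ with $3q\leq\delta<7q/2$. Different values $y$ receive different pairs $(t,\delta)$. This is possible because there are at most $q(q+1)$ values and $7q\lceil q/2\rceil$ pairs.
\end{itemize}

We first check that no dyad is used twice. A dyad has at most one representation $\{(k,t),(k'',t+\delta)\}$ with $0<\delta<7q/2$. Call $(k,t)$ its origin and $\delta$ its gap. The three families use gaps in the disjoint ranges $[2q,3q-1]$, $[2,2q-1]$ and $[3q,7q/2)$. In the first family, the origin and the gap determine $\{k,k'\}$. In the second, the parity of the gap tells whether the origin is $(k,t)$ or $(k',t+1)$, and the gap gives $\overline{k'-k}$. In the third, the dyads are distinct by construction. So $F_0$ is multilinear.

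Suppose that $F_0(\beta(z))\neq0$. By the first family, the $q$ labels $\sigma(k):=z_{(k,0)}$ are distinct, so $\sigma$ is a bijection. By the second, $z_{(k',t+1)}\neq z_{(k,t)}$ whenever $k\neq k'$, and induction on $t$ gives $z_{(k,t)}=\sigma(k)$. By the third, $\beta_{\sigma(k)\sigma(k')}=\alpha_{kk'}$. Thus $z$ is aligned.

Conversely, if $z$ is aligned, each factor equals $\alpha_{kg}-\alpha_{k'g}$ or $\alpha_{kk'}-y$. So $F_0(\beta(z))$ is a nonzero constant that depends on neither $\beta$ nor $z$. Dividing by it gives $F$. Finally, take
\[
L_k=\prod_{k'\neq k}\frac{x_{\ast,(g(k,k'),k')}-\alpha_{k'g(k,k')}}{\alpha_{kg(k,k')}-\alpha_{k'g(k,k')}}.\qedhere
\]
\end{proof}

For a matrix $M$ and permutations $\sigma,\tau$ of its rows and columns, let $M^{\sigma,\tau}_{kl}=M_{\sigma(k)\tau(l)}$.

\begin{lemma}\label{lem:iso}
Let $M$ be a real matrix with at most $n$ rows and at most $n$ columns. There is a product $p$ of at most $20n^2$ factors of the form $x_{kl}-y$, with $y\in\R$, such that $p(M)\neq0$ and $p(M^{\sigma,\tau})=0$ whenever $M^{\sigma,\tau}\neq M$.
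\end{lemma}

\begin{proof}
We build a product $p_0$ factor by factor. A pair $(\sigma,\tau)$ \emph{survives} as long as the current product is nonzero at $M^{\sigma,\tau}$. Some pair will always survive. The \emph{values} of a cell $(k,l)$ are the numbers $M^{\sigma,\tau}_{kl}$ given by the survivors, and the cell is \emph{open} if it has at least two values. A cell with $K$ values can be \emph{fixed} at any one of them with $K-1$ factors.

Once no cell is open, all survivors give the same matrix $M^{\sigma_0,\tau_0}$, and $p(x)=p_0(x^{\sigma_0,\tau_0})$ has the required values. It remains to reach this state with at most $20n^2$ factors.

\emph{Cheap steps.} A cheap step fixes a cell with $2\leq K\leq2n$ values at a value taken by the fewest survivors. It divides the number of survivors by at least $K$. The function $(K-1)/\log K$ is increasing, so all cheap steps together use at most
\[
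\frac{2n}{\log(2n)}\log\big((n!)^2\big)\leq4n^2
\]
factors.

\emph{Phases.} For a row $k$, let $U_k$ be the set of indices $\sigma(k)$ over the survivors. For a column $l$, let $W_l$ be the set of indices $\tau(l)$. These sets can only shrink. The potential $\Psi=\sum_k|U_k|+\sum_l|W_l|$ is initially at most $2n^2$.

Among the rows and columns that contain an open cell, choose one whose set is smallest. By symmetry, suppose that it is row $k$. One phase will fix all the cells of this row. Let $U^0$ and $W_l^0$ denote $U_k$ and $W_l$ at the start of the phase, and put $u=|U^0|$. Call $y$ \emph{frequent} for $l$ if more than half of the columns in $W_l^0$ contain $y$ in some row of $U^0$. The submatrix of $M$ on $U^0\times W^0_l$ has $u|W_l^0|$ entries, so fewer than $2u$ numbers are frequent for $l$.

In a first pass, visit the cells $(k,l)$ in turn. Skip the cell if it is not open, and make a cheap step if it has at most $2n$ values. Otherwise \emph{mark} it, and multiply by $x_{kl}-y$ for every $y$ frequent for $l$. Survivors remain, since the cell had more than $2n\geq2u$ values. If $w$ cells are marked, marking uses at most $2wu$ factors.

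All unmarked cells of row $k$ are now fixed. Hence, for a survivor with $\sigma(k)=i$, the multiset of entries in the marked cells depends only on $i$: it is row $i$ of $M$ with the fixed values removed. Let $B_i$ be its underlying set, so that $|B_i|\leq w$.

In a second pass, fix in turn the marked cells that are still open, by a cheap step whenever possible. Suppose that a cell has $K>2n\geq2w$ values. They all lie in $\bigcup_{i\in U_k}B_i$, so $K\leq w|U_k|$. One of them lies in at most $w|U_k|/K<|U_k|/2$ of these sets. Fix the cell at that value. This uses at most $w|U_k|$ factors and at least halves $|U_k|$. All such steps in the phase therefore use at most $2wu$ factors.

Apart from cheap steps, the phase has used at most $4wu$ factors. Each marked cell $(k,l)$ ends at a value that is not frequent for $l$, so now $|W_l|\leq|W_l^0|/2$. Also $|W_l^0|\geq u$, by the choice of row $k$. Thus $\Psi$ has dropped by at least $wu/2$.

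Each phase fixes an open cell, so the process ends. It uses at most $4n^2+8\cdot2n^2=20n^2$ factors.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}

\paragraph{Necessity of \hyp B1}
A parameter has finitely many relabelings, so it is enough to find infinitely many parameters with the same distribution. If a block is empty, its diagonal entry in $\alpha^O$ or $\alpha^I$ can be changed freely. Suppose now that no block is empty. If rows $k,k'$ of $\alpha^I$ are equal, choose $l$ with $\gamma_{kl}>0$ and move any part of this mass to $\gamma_{k'l}$. If blocks $l,l'$ have the same row of $\alpha^O$ and the same column of $\gamma$, move any part of $\pi^O_l$ to $\pi^O_{l'}$. None of these changes affects the distribution.

\paragraph{Notations}
Assume now \hyp B1 and \hyp B2, and let $\theta'$ give the same distribution as $\theta$. We drop the superscript of $\pi^O$, and $\tilde\theta$ stands for either of $\theta,\theta'$. The statistics built below depend on the pair $(\theta,\theta')$, and each has the same expectation under both parameters. Given the blocks, the expectation of a multilinear polynomial in the dyads is its value at the connection probabilities.

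Group the blocks of organizations of $\theta$ into \emph{classes} of identical rows of $\alpha^O$. There are $q$ classes, and class $c$ has $r_c\leq r$ blocks. Let $\bar\alpha$ be the $q\times q$ matrix of connection probabilities between classes. Its rows are distinct. Define $q'$ and $\bar\alpha'$ in the same way for $\theta'$, after deleting its empty blocks of organizations.

We have $q'\leq q$. Otherwise, apply Lemma~\ref{lem:frame} to the pair $(\bar\alpha',\bar\alpha)$ on $7q'^2\leq n_O$ organizations. The statistic $F(X^O)$ would have positive expectation under $\theta'$ and zero expectation under $\theta$.

Using \hyp B1, choose $v\in\R^{Q_I}$ with $\langle v,\gamma_l-\gamma_{l'}\rangle\neq0$ for all $l\neq l'$ in a common class. For each $k$, choose $\lambda(k)$ with $\gamma_{k\lambda(k)}>0$. Let $p$ be given by Lemma~\ref{lem:iso} for $M=\gamma$, and let $d_l$ be its degree in the variables of column $l$. Put
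\[
\Delta_l=2d_l+2+7Q_I\,|\lambda^{-1}(l)|,
\qquad\text{so that}\qquad
\sum_l\Delta_l\leq40Q^2+2Q+7Q^2\leq49Q^2 .
\]

\paragraph{Allocation of the nodes}
Let $m_0=m-9Q_O^2$. The organizations $m_0+1,\dots,m$ form a \emph{reserve}. For $ri\leq m_0$, the organizations $r(i-1)+1,\dots,ri$ form \emph{batch} $i$, with capacity $\kappa_i=s_{ri}-2r+2\geq0$. Since $s_j\leq s_{ri}$ for $ri\leq j<r(i+1)$, Assumption \hyp B2 gives $\sum_{i\geq Q_O}\kappa_i\geq49Q^2$.

By Lemma~\ref{lem:pack} with $B=Q_O$, each class $c$ can be given $N_c\geq1$ batches of its own, of total capacity at least $\sum_{l\in c}\Delta_l$. Index these batches by $b\in\Z_{N_c}$. In batch $b$, choose distinct organizations $j(l,b)$, one for each $l\in c$. In each of them set aside $2r-2$ members, and call the other members \emph{free}. For every $l$, the organizations $j(l,\cdot)$ have at least $\Delta_l$ free members in total.

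We now place two frames.
\begin{itemize}
\item The frame of organizations consists of $7q^2$ organizations of the reserve. Lemma~\ref{lem:frame} for $(\bar\alpha,\bar\alpha')$ gives a statistic $F^O$, and statistics $L^O_c(j)$ for each organization $j$ outside this frame.
\item The frame of individuals is indexed by $[Q_I]\times\Z_{7Q_I}$. Its node $(k,t)$ is a free member of one of the organizations $j(\lambda(k),\cdot)$, which we denote by $o(k,t)$. Lemma~\ref{lem:frame} for $(\alpha^I,\alpha'^I)$ gives a statistic $F^I$, and statistics $L^I_k(i)$ for each individual $i$ outside this frame.
\end{itemize}
For every $l$, at least $2d_l+2$ free members of the organizations $j(l,\cdot)$ remain outside the frame.

\paragraph{Polynomials in the columns of $\gamma$}
Let $J$ be a set of organizations outside the frame that contains all the $j(l,b)$. Assign a class $c(j)$ to each $j\in J$, with $c(j(l,b))$ the class of $l$. Let $R$ be a polynomial in vectors $y_j\in\R^{Q_I}$, $j\in J$, whose degree in $y_j$ is at most the number of members of $j$ outside the frame of individuals.

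In each monomial of $R$, replace every occurrence of a coordinate $y_{jk}$ by $L^I_k(i)$, using a different such member $i$ of $j$ each time. Multiply the result by $F^OF^I\prod_{j\in J}L^O_{c(j)}(j)$, and call this statistic $T_R$. In each of its terms, the factors involve disjoint sets of dyads. Conditioning on all the blocks and applying Lemma~\ref{lem:frame}, we get
\begin{equation}\label{eq:master}
\E_{\tilde\theta}T_R=\sum_{\sigma,\rho}\ \prod_c\tilde\pi(\rho(c))^{7q}\ \sum_{z}\ \prod_{j\in J}\tilde\pi_{z_j}\ \prod_{k,t}\tilde\gamma_{\sigma(k)z_{o(k,t)}}\ R\big((\tilde\gamma_{\sigma(\cdot)z_j})_{j\in J}\big).
\end{equation}
Here $\sigma$ ranges over the permutations with $(\tilde\alpha^I)^{\sigma,\sigma}=\alpha^I$. The map $\rho$ ranges over the bijections from the classes of $\theta$ to those of $\tilde\theta$ that preserve the connection probabilities, and $\tilde\pi(\rho(c))$ is the total mass of the class $\rho(c)$. The inner sum is over all $z=(z_j)_{j\in J}$ with $z_j\in\rho(c(j))$.

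\paragraph{Separation of the blocks within a class}
The frame of organizations reads only classes. To tell apart the blocks of a class, we use the members that were set aside. Define
\[
C=\prod_c\ \prod_{b\in\Z_{N_c}}\ \prod_{\substack{l,l'\in c\\ l<l'}}
\big\langle v,\,y_{j(l,b)}-y_{j(l',b)}\big\rangle\,
\big\langle v,\,y_{j(l,b+1)}-y_{j(l',b)}\big\rangle .
\]
For $l\in c$, its degree in $y_{j(l,b)}$ is $2(r_c-1)\leq2r-2$.

Consider a term of \eqref{eq:master} at which $C\neq0$. For each $c$ and $b$, the blocks $z_{j(l,b)}$, $l\in c$, are distinct, so $|\rho(c)|\geq r_c$. Since $\sum_c|\rho(c)|\leq Q_O=\sum_cr_c$, equality holds for every $c$. These blocks therefore enumerate $\rho(c)$.

Next, $z_{j(l,b+1)}=z_{j(l,b)}$, by induction on $l\in c$. Indeed, $z_{j(l,b+1)}$ differs from $z_{j(l',b)}$ for $l'>l$, by the second factor of $C$. It also differs from $z_{j(l',b+1)}=z_{j(l',b)}$ for $l'<l$. The only block left in $\rho(c)$ is $z_{j(l,b)}$.

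Hence $z_{j(l,b)}=\tau(l)$ for all $b$, where $\tau$ is a permutation of $[Q_O]$ with $(\tilde\alpha^O)^{\tau,\tau}=\alpha^O$. Conversely, if $\tilde\theta$ has no empty block of organizations, each such $\tau$ comes from exactly one choice of $\rho$ and of the $z_{j(l,b)}$.

Let $H$ be a polynomial in a $Q_I\times Q_O$ matrix $x$, of degree at most $2d_l+2$ in column $l$. In each monomial, replace each occurrence of $x_{kl}$ by some $y_{j(l,b)k}$, using each organization at most as many times as it has free members outside the frame. Call the result $H^*$. With $J=\{j(l,b)\}$ and $R=CH^*$, Equation~\eqref{eq:master} becomes
\begin{equation}\label{eq:avg}
\E_{\tilde\theta}T_{CH^*}=\sum_{(\sigma,\tau)\in G(\tilde\theta)}w_{\tilde\theta}(\sigma,\tau)\,H(\tilde\gamma^{\sigma,\tau}).
\end{equation}
Here $G(\tilde\theta)$ is the set of pairs with $(\tilde\alpha^I)^{\sigma,\sigma}=\alpha^I$ and $(\tilde\alpha^O)^{\tau,\tau}=\alpha^O$, and
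\[
w_{\tilde\theta}(\sigma,\tau)=\prod_k\big(\tilde\gamma^{\sigma,\tau}_{k\lambda(k)}\big)^{7Q_I}\prod_c\tilde\pi(\tau(c))^{7q}
\Bigg[\prod_{l\in c}\tilde\pi_{\tau(l)}\prod_{\substack{l,l'\in c\\ l<l'}}\big\langle v,\tilde\gamma^{\sigma,\tau}_l-\tilde\gamma^{\sigma,\tau}_{l'}\big\rangle^2\Bigg]^{N_c}.
\]
If $\tilde\theta$ has an empty block of organizations, both sides of \eqref{eq:avg} vanish. The weights are nonnegative and do not depend on $H$. Moreover $w_\theta(\mathrm{id},\mathrm{id})>0$, by the choice of $v$ and $\lambda$.

\paragraph{Identifiability of $\alpha^O$, $\alpha^I$ and $\gamma$}
Define a nonnegative measure on $G(\tilde\theta)$ by
\[
\mu_{\tilde\theta}(\sigma,\tau)=w_{\tilde\theta}(\sigma,\tau)\,p(\tilde\gamma^{\sigma,\tau})^2 .
\]
Taking $H=p^2$ in \eqref{eq:avg} shows that $\mu_{\theta'}$ has the same total mass as $\mu_\theta$, and this mass is positive.

Now take $H(x)=p(x)^2\sum_{k,l}(x_{kl}-\gamma_{kl})^2$. By Lemma~\ref{lem:iso}, the sum \eqref{eq:avg} vanishes for $\theta$. It therefore vanishes for $\theta'$, and its terms are nonnegative. So, for both parameters,
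\begin{equation}\label{eq:gamma}
\mu_{\tilde\theta}(\sigma,\tau)>0\quad\Longrightarrow\quad\tilde\gamma^{\sigma,\tau}=\gamma .
\end{equation}
Every pair in the support of $\mu_{\theta'}$ thus carries $(\gamma',\alpha'^O,\alpha'^I)$ to $(\gamma,\alpha^O,\alpha^I)$. It remains to find one that also carries $\pi'$ to $\pi$.

\paragraph{Identifiability of $\pi^O$}
For a block $l$ in class $c$, let
\[
S_l(y)=\prod_{l'\in c\setminus\{l\}}\frac{\langle v,y-\gamma_{l'}\rangle}{\langle v,\gamma_l-\gamma_{l'}\rangle}.
\]
This polynomial has degree at most $r-1$, and $S_l(\gamma_{l'})=\ind\{l=l'\}$ for $l'\in c$.

At least $2Q_O^2$ organizations of the reserve are unused, and each has at least $2r-2\geq r-1$ members. Given blocks $l_1,\dots,l_e$ with $e\leq2Q_O^2$, add $e$ of these organizations, $j_1,\dots,j_e$, to $J$. Let $c(j_a)$ be the class of $l_a$, and take $R=C\,(p^2)^*\prod_aS_{l_a}(y_{j_a})$. The reduction that led to \eqref{eq:avg} still applies. By \eqref{eq:gamma}, on the support of $\mu_{\tilde\theta}$ the sum over $z_{j_a}$ contributes the factor $\tilde\pi_{\tau(l_a)}$. By linearity, the quantity
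\begin{equation}\label{eq:pi}
\sum_{(\sigma,\tau)\in G(\tilde\theta)}\mu_{\tilde\theta}(\sigma,\tau)\,K(\tilde\pi\circ\tau)
\end{equation}
is the same for $\theta$ and $\theta'$, for every polynomial $K$ of degree at most $2Q_O^2$.

Let $f(u)=\prod(u_l-\pi_{l'})$, where the product is over the pairs $(l,l')$ with $\pi_{l'}<\pi_l$. Then $f(\pi)\neq0$ and $2\deg f+2\leq Q_O(Q_O-1)+2\leq2Q_O^2$. If $u$ is a rearrangement of $\pi$ and $f(u)\neq0$, then $u_l\geq\pi_l$ for all $l$, and so $u=\pi$.

For $K=f^2$, the quantity \eqref{eq:pi} is positive under $\theta$. Hence some $(\sigma,\tau)$ in the support of $\mu_{\theta'}$ satisfies $f(\pi'\circ\tau)\neq0$. For $K(u)=f(u)^2\|u-\pi\|^2$, the quantity vanishes under $\theta$, and hence term by term under $\theta'$. So $\pi'\circ\tau=\pi$ for this pair, which therefore relabels $\theta'$ into $\theta$.\qed

\section{Proof of Proposition \ref{prop:log}}

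Let $\theta'$ give the same distribution as $\theta$. Since $Q_I\geq h+1$, Assumption \hyp C2 implies $t\geq2h+2$ and $s_{2h+2}\geq1$. In particular $t\geq2$, and so $n_O\geq2Q_O$.

\paragraph{Identifiability of $\pi^O$ and $\alpha^O$}
This step is the argument of \citet{CDP}. Put $\delta=\alpha^O\pi^O$ and $\delta'=\alpha'^O\pi'^O$. An organization is linked to $i$ given other organizations with probability $\sum_l\pi^O_l\delta_l^i$. Hence the measures that put masses $\pi^O_l$ at $\delta_l$ and masses $\pi'^O_l$ at $\delta'_l$ have the same moments up to order $2Q_O-1$. Their difference has at most $2Q_O$ atoms, so it is zero. After relabeling, $\pi'^O=\pi^O$ and $\delta'=\delta$.

Let $\sum_{i<Q_O}a_{li}x^i$ be the polynomial equal to $1$ at $\delta_l$ and to $0$ at the other entries of $\delta$. Attach to an organization $j$ further organizations $j_1,\dots,j_{Q_O-1}$ that are used nowhere else, called its \emph{leaves}, and put
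\[
P_l(j)=\sum_{i<Q_O}a_{li}X^O_{jj_1}\cdots X^O_{jj_i}.
\]
Under both parameters, averaging over the blocks of the leaves and over these dyads turns $P_l(j)$ into $\ind\{Z^O_j=l\}$. Using $2Q_O$ organizations, we get $\E[X^O_{12}P_l(1)P_{l'}(2)]=\pi^O_l\pi^O_{l'}\alpha^O_{ll'}$. Thus $\alpha'^O=\alpha^O$.

\paragraph{Conditioning on the blocks of the organizations}
Let $Y$ be any function of the network among the members of organizations $1,\dots,t$. We claim that, for all $l_1,\dots,l_t$,
\begin{equation}\label{eq:cond}
\E[\,Y\mid Z^O_1=l_1,\dots,Z^O_t=l_t\,]\quad\text{is the same under $\theta$ and $\theta'$.}
\end{equation}
If $t\leq Q_O$, there are enough organizations to give each of $1,\dots,t$ its own leaves. The claim then follows from the expectation of $Y\prod_jP_{l_j}(j)$.

If $t>Q_O$, we use a dimension argument familiar from Hadamard extensions \citep{GS}. Let $V_0\subset\R^{Q_O}$ be the space of constant vectors. Put $V_a=V_{a-1}+V_{a-1}\cdot\alpha^O_{\cdot g_a}$, where the product is entrywise and $g_a$ is a block. The columns of $\alpha^O$ separate the points of $[Q_O]$, so together with the constants they generate the algebra $\R^{Q_O}$. Hence, as long as $V_{a-1}\neq\R^{Q_O}$, some choice of $g_a$ increases the dimension. We can thus arrange that $V_{Q_O-1}=\R^{Q_O}$. This gives multilinear polynomials $M_l$ with
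\[
M_l(\alpha^O_{l'g_1},\dots,\alpha^O_{l'g_{Q_O-1}})=\ind\{l=l'\}.
\]
Take organizations $u_1,\dots,u_{Q_O-1}$, each with its own leaves. This uses $Q_O(Q_O-1)$ organizations outside $[t]$. The expectation of
\[
Y\prod_aP_{g_a}(u_a)\prod_{j\leq t}M_{l_j}\big(X^O_{ju_1},\dots,X^O_{ju_{Q_O-1}}\big)
\]
is the conditional expectation in \eqref{eq:cond} times $\prod_a\pi^O_{g_a}\prod_j\pi^O_{l_j}>0$. This proves the claim.

\paragraph{Monomials in few variables}
We use a standard halving argument. Given a non-empty set of at most $N$ points of $\R^{Q_O}$, repeat the following step while at least two points remain. Choose a coordinate $l$ on which the remaining points differ, keep those with its least frequent value, and record a factor $x_l-y$ for each other value $y$.

Each factor removes at least one point, and each step removes at least half of the points. The product of the factors is therefore nonzero at exactly one of the points, has degree at most $N-1$, and involves at most $\lfloor\log_2N\rfloor$ variables. Expanding it gives the following fact.
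\begin{quote}
$(\star)$ A signed measure with at most $N$ atoms is zero if it annihilates all monomials of degree at most $N-1$ that involve at most $\lfloor\log_2N\rfloor$ variables.
\end{quote}

\paragraph{Identifiability of $\gamma$}
Let $D_k$ and $D'_k$ be the rows of $\alpha^I\gamma$ and $\alpha'^I\gamma'$. Fix a block $l$ and a monomial $f(x)=\prod_ax_{l_a}^{e_a}$ of degree at most $2Q_I-1$, with at most $h+1$ variables and all $e_a\geq1$.

Apply Lemma~\ref{lem:pack} to the capacities $s_1,\dots,s_t$, with $B=2h+2$ and the demands $1,e_1,e_2,\dots$. There are at most $h+2\leq B$ demands, and their sum is at most $2Q_I$. So \hyp C2 provides disjoint groups of organizations that meet them.

Condition the first group to lie in block $l$, and the group for $e_a$ to lie in block $l_a$. Choose a root individual in the first group, and $e_a$ individuals in the group for $e_a$. The blocks of these individuals are conditionally independent. The root is therefore linked to all the others with conditional probability $\sum_k\gamma_{kl}f(D_k)$.

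By \eqref{eq:cond}, this equals $\sum_k\gamma'_{kl}f(D'_k)$. By $(\star)$ with $N=2Q_I$, the measure with masses $\gamma_{kl}$ at the $D_k$ equals the measure with masses $\gamma'_{kl}$ at the $D'_k$, for every $l$. The $Q_I$ points $D_k$ are distinct, and each has positive mass for some $l$. So the $D'_k$ are a rearrangement of the $D_k$. After relabeling, $D'_k=D_k$ for all $k$, and $\gamma'=\gamma$.

\paragraph{Identifiability of $\alpha^I$}
Let $f,g$ be monomials of degree at most $Q_I-1$, each with at most $h$ variables. Build two disjoint stars as above, one for $(l,f)$ and one for $(l',g)$. Together they make at most $2h+2$ demands, with sum at most $2Q_I$, so Lemma~\ref{lem:pack} applies again. Consider the event that both stars are present and that their roots are linked. By \eqref{eq:cond},
\[
\sum_{k,k'}\gamma_{kl}\gamma_{k'l'}\big(\alpha^I_{kk'}-\alpha'^I_{kk'}\big)f(D_k)g(D_{k'})=0 .
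\]
By $(\star)$ with $N=Q_I$, the vectors $(f(D_k))_k$ span $\R^{Q_I}$. Hence $\gamma_{kl}\gamma_{k'l'}(\alpha^I_{kk'}-\alpha'^I_{kk'})=0$ for all $k,k',l,l'$. No row of $\gamma$ is zero, so $\alpha'^I=\alpha^I$.\qed

\section{Proof of Proposition \ref{prop:sharp}}

\paragraph{(i) Number of individuals}
Let $\pi^O$ be uniform. Let $\alpha^O$ and $\alpha^I$ have diagonal entries $3/4$ and other entries $1/4$. For $\varphi\in\R$, put
\[
\gamma_{kl}(\varphi)=\frac1{Q_I}\Big(1+\frac12\,\ind\{k\leq a,\ l\leq b\}\cos\Big(\varphi+\frac{2\pi k}{a}+\frac{2\pi l}{b}\Big)\Big).
\]
The columns sum to $1$ because $a\geq2$, and \hyp B1 holds with $r=1$.

The probability of any value of $(X^I,X^O)$ is a polynomial of degree at most $n_I$ in $\gamma$. It is thus a trigonometric polynomial of degree at most $n_I$ in $\varphi$. Adding $2\pi/a$ or $2\pi/b$ to $\varphi$ amounts to a cyclic relabeling of blocks, so both numbers are periods. Every frequency that occurs is then a multiple of $\operatorname{lcm}(a,b)$.

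If $n_I<\operatorname{lcm}(a,b)$, the distribution does not depend on $\varphi$. The family contains infinitely many parameters, so none of them is identifiable.

\paragraph{(ii) Number of non-empty organizations}
Index the blocks of organizations by $l\in\Z_{Q_O}$. Take $\pi^O$ uniform and $\alpha^O$ with distinct rows. The blocks of individuals are the pairs $(l,\epsilon)$ with $\epsilon=\pm1$, and $\gamma_l$ is uniform on $\{(l,1),(l,-1)\}$. Given signs $\eta_l=\pm1$, define the symmetric matrix $\alpha^I$ by
\[
\alpha^I_{(l,\epsilon),(l,\epsilon')}=0,\qquad
\alpha^I_{(l,\epsilon),(l+1,\epsilon')}=\frac{2+\eta_l\epsilon\epsilon'}4,
\]
with all other entries equal to $1/2$. Its rows are distinct.

Compare the parameter with all signs positive to one with exactly one negative sign. The entries $3/4$ form two cycles of length $Q_O$ in the first, and one cycle of length $2Q_O$ in the second. So neither parameter is a relabeling of the other.

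Condition on $Z^O$. With fewer than $Q_O$ non-empty organizations, some block $l_0$ has no individual affiliated to it. On the path $\Z_{Q_O}\setminus\{l_0\}$, choose signs $\xi_l$ with $\xi_l\xi_{l+1}=\eta_l$ along every edge. The map $(l,\epsilon)\mapsto(l,\xi_l\epsilon)$ preserves the conditional distribution of $Z^I$. It also carries one matrix $\alpha^I$ to the other on the blocks that can occur. So $X^I$ has the same conditional distribution under both parameters. The same is true of $X^O$, and the two networks are conditionally independent. The joint distributions are therefore equal.

\paragraph{(iii) Size of the organizations}
Let $\alpha^O$ be constant and let $\alpha^I_{11}\neq\alpha^I_{22}$. For $i=0,\dots,2r-1$, put
\[
x_i=\frac{i}{2r-1},\qquad w_i=2^{2-2r}\binom{2r-1}{i}.
\]
The first parameter has one block of organizations for each even $i$, with proportion $w_i$ and column $(x_i,1-x_i)$. The second uses the odd $i$. Both satisfy \hyp B1. A relabeling cannot exchange the two blocks of individuals, and the two sets of columns are disjoint, so the parameters are not equivalent.

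Since $\alpha^O$ is constant, $X^O$ is independent of the blocks and of $X^I$. The vectors of blocks of the members of different organizations are independent. In an organization of size $s$, each such vector has probability $\sum_iw_ix_i^e(1-x_i)^{s-e}$ for some $e$, where the sum is over the even or the odd $i$. A finite difference of order $2r-1$ annihilates polynomials of degree at most $2r-2$. So the two sums agree for $s\leq2r-2$, and the distributions are equal.

\paragraph{(iv) Number of non-empty organizations under \hyp A1}
The blocks of organizations are two \emph{main} blocks $e\in\{1,2\}$ and $2d$ \emph{auxiliary} blocks $[e,i]$ with $i\in[d]$. Take $\pi^O$ uniform and $\alpha^O$ with distinct row sums.

The members of an organization in the main block $e$ are uniformly distributed on $2^d$ blocks $(e,u)$ with $u\in\{0,1\}^d$. The members of an organization in block $[e,i]$ all lie in one block of individuals, also written $[e,i]$. Then $Q_I=2^{d+1}+2d$ and $2\lfloor\log_2Q_I\rfloor=2d+2=Q_O$.

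For $\eta\in\{0,1\}$ and constants $a_e,b_{ei},c_{ei}\in(0,1)$, let $\theta_\eta$ have the symmetric matrix $\alpha^I$ given by
\begin{align*}
\alpha^I_{(e,u),(e,u')}&=a_e, &
\alpha^I_{(1,u),(2,u')}&=\ind\Big\{\sum_i(u_i+u'_i)\equiv\eta \bmod 2\Big\},\\
\alpha^I_{[e,i],[e,i]}&=b_{ei}, &
\alpha^I_{(e,u),[e,i]}&=c_{ei}u_i,
\end{align*}
with all other entries equal to $0$.

The entries of $Q_O\,\alpha^I\gamma\pi^O$ are $a_e+\frac12+\sum_ic_{ei}u_i$ and $b_{ei}+c_{ei}/2$. These are distinct affine functions of the constants, so we can choose the constants to make them all distinct. Then \hyp A1 and \hyp B1 hold. The entries do not depend on $\eta$, so a relabeling from $\theta_0$ to $\theta_1$ would fix every block of individuals. As the two matrices $\alpha^I$ differ, there is no such relabeling.

Condition on $Z^O$. With fewer than $Q_O$ non-empty organizations, some block has no individual affiliated to it. If it is a main block, no entry that depends on $\eta$ is used. If it is $[e,i]$, flip the coordinate $u_i$ in all the blocks $(e,u)$. This preserves the conditional distribution of $Z^I$, and it exchanges the two matrices $\alpha^I$ outside the unused block $[e,i]$. As in (ii), $\theta_0$ and $\theta_1$ give the same distribution.\qed

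\end{document}
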